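\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand\R{\mathbf{R}}
\newcommand\E{\mathrm{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tightness of the $K$-median linear program for disjoint balls and for mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $K$-median problem for points in $\R^d$ has a standard linear programming relaxation. Awasthi et al.\ claimed that it recovers clusters drawn from a rotation-invariant distribution on disjoint unit balls. Del Pia and Ma refuted this claim in low dimension and proved recovery when the centers are $2+O(\sqrt{K\log d/d})$ apart. We show that disjointness alone suffices in every dimension $d\ge20$, for any number of balls, and that it does not suffice in dimensions $3$ and $4$. The proof combines a dual certificate that varies within each cluster with Blichfeldt's packing inequality. A similar certificate answers a question of Awasthi et al.\ about mixtures of Gaussians. At separation of order $\sqrt{\log(Kd)}$, the probability that the relaxation is tight remains close to $1$ as the sample grows, but it does not tend to $1$.
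\end{abstract}

\section{Introduction}

A common way to cluster points $a_1,\ldots,a_N\in\R^d$ is to select $K$ of them as centers so as to minimize the total Euclidean distance from the points to their nearest centers. This is the $K$-median problem. It is NP-hard, and its standard relaxation is
\begin{equation}
\min_{x,y}\ \sum_{i,j}\norm{a_i-a_j}x_{ij}
\quad\mbox{subject to}\quad
\sum_j x_{ij}=1,\quad 0\le x_{ij}\le y_j\le 1,\quad \sum_j y_j=K.
\label{eq:lp}
\end{equation}
Here $y_j$ is the extent to which $a_j$ is opened as a center, and $x_{ij}$ is the extent to which $a_i$ is assigned to it. We call \eqref{eq:lp} \emph{tight} if it has an integral optimizer. We say that it \emph{recovers} a partition $C_1,\ldots,C_K$ if every optimizer is a convex combination of integral solutions that induce this partition. If each $C_m$ has a unique best center, then recovery means that the optimizer is unique and integral. We assume $K\ge2$ throughout.

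The usual test of such relaxations is the stochastic ball model of Nellore and Ward \cite{NW}. One fixes $\mu_1,\ldots,\mu_K$ with minimum pairwise distance $\Delta$, and a rotation-invariant distribution on the unit ball whose support contains the origin. Cluster $m$ consists of $n$ independent samples translated by $\mu_m$. The problem is to find the separation at which the probability of recovery tends to $1$ as $n\to\infty$. Overlapping balls cannot be recovered in general, so $\Delta>2$ is the natural goal. Relaxations of $K$-means have been studied in the same model \cite{ABC,IMPV,LLLSW,DK}.

Nellore and Ward proved recovery for $\Delta\ge3.75$ for a close variant of \eqref{eq:lp}. Awasthi et al.\ \cite{ABC} stated that $\Delta>2$ suffices for \eqref{eq:lp}, for all $K$ and $d$. Del Pia and Ma \cite{DM} later gave a counterexample in the plane. They restored the statement for densities that decrease with the distance from the center. For general densities they proved recovery provided that
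\begin{equation}
\Delta>3.29\qquad\mbox{or}\qquad \Delta>2+C\sqrt{K\log d/d}.
\label{eq:dm}
\end{equation}
This leaves open whether the original statement is true in high dimension. When $K\ge d$, the bound \eqref{eq:dm} does not even approach $2$ as $d$ grows.

There are two obstacles. The earlier proofs use dual variables that are constant on each cluster, and these cannot reach $\Delta=2$ when the mass lies near the boundary spheres. Moreover, a ball may have exponentially many neighbors, all of which enter the same dual constraint.

We overcome the first obstacle by lowering the dual variables of points that face another ball, and the second by summing over all neighbors at once with an inequality of Blichfeldt \cite{Bl}. The outcome is Theorem~\ref{thm:balls} in Section~\ref{sec:balls}: \emph{if $d\ge20$, then $\Delta>2$ suffices for every $K$.} The clusters may have different distributions, and their sizes may differ by a factor of $d/20$. Section~\ref{sec:counter} shows that the statement is false for $d=3,4$ and that the allowed imbalance has the optimal order. We do not decide the dimensions $5\le d\le19$.

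Awasthi et al.\ also asked what happens for a mixture of Gaussians, where there is no planted partition to certify. They reported that \eqref{eq:lp} remains integral in experiments. Section~\ref{sec:gauss} proves that, at a separation independent of $N$, it is tight with probability close to $1$, and that the probability of failure nevertheless stays bounded away from $0$.

\section{Optimality certificate}

The following form of LP duality underlies \cite{ABC,DM}. We include its short proof. For $\alpha\in\R^N$ and $z\in\R^d$, let
\[
G_\alpha(z)=\sum_{i=1}^N(\alpha_i-\norm{a_i-z})_+ .
\]

\begin{theorem}\label{thm:cert}
(a) Lower bound: Every feasible $(x,y)$ costs at least $\sum_i\alpha_i-\sum_jy_jG_\alpha(a_j)$.

(b) Tightness: Suppose that distinct sample points $p_1,\ldots,p_K$ all maximize $G_\alpha$ over the sample, and that a partition $C_1,\ldots,C_K$ satisfies $\norm{a_i-p_m}\le\alpha_i\le\norm{a_i-p_l}$ for $i\in C_m$, $l\ne m$. Then assigning each $C_m$ to $p_m$ is optimal for \eqref{eq:lp}.

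(c) Recovery: Suppose also that, for every maximizer $a_j$, the number $\alpha_i-\norm{a_i-a_j}$ is positive when $i$ and $j$ are in the same cluster and negative otherwise. Then \eqref{eq:lp} recovers the partition.
\end{theorem}

\begin{proof}
The cost equals $\sum_i\alpha_i-\sum_{i,j}(\alpha_i-\norm{a_i-a_j})x_{ij}$, which gives (a). Equality holds exactly when $x_{ij}=y_j$ for each positive coefficient $\alpha_i-\norm{a_i-a_j}$ and $x_{ij}=0$ for each negative one. The solution in (b) therefore attains the lower bound $\sum_i\alpha_i-K\max_jG_\alpha(a_j)$.

In (c), every optimizer attains this bound too. Hence $x_{ij}=y_j$ within clusters and $x_{ij}=0$ across them, so $y$ is a probability vector on each cluster. Drawing one center from each cluster according to $y$ expresses $(x,y)$ as the required convex combination.
\end{proof}

\section{A certificate for spheres}

For a unit vector $\omega$ and $0\le\rho\le1$, the triangle inequality gives
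\begin{equation}
\rho-\norm{\mu+\rho\omega-z}\le 1-\norm{\mu+\omega-z}.
\label{eq:radial}
\end{equation}
This will reduce every radial distribution to the uniform distribution on the sphere, which we treat first. In this section $\omega$ is uniform on the unit sphere, $e$ is a fixed unit vector, $W=e^T\omega$, and $\Delta\ge2$. Let
\[
H_\gamma(t)=\E(1+\gamma-\norm{\omega-te})_+ .
\]

\begin{lemma}\label{lem:one}
If $0<\gamma\le0.1$ and $\beta=1/(2\gamma)$, then $H_\gamma(t)\le\gamma\exp(-\beta(1-2\beta/d)t^2)$.
\end{lemma}

\begin{proof}
The function $v-\gamma v^2/2-\log(1+v)$ has derivative $v(1/(1+v)-\gamma)$. It vanishes at $0$ and is positive at $1/\gamma$, so it is nonnegative on $(-1,1/\gamma]$. Taking $v=(1-s)/\gamma$ gives $(1+\gamma-s)_+\le\gamma \exp(\beta(1-s^2))$ for all $s\ge0$. For $s=\norm{\omega-te}$ we have $1-s^2=2tW-t^2$. Finally, $\E\exp(uW)\le\exp(u^2/(2d))$, because the odd moments of $W$ vanish and $\E W^{2j}\le(2j-1)!!/d^j$.
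\end{proof}

Blichfeldt's inequality states that
\begin{equation}
\sum_m(2-\norm{\mu_m-z}^2)_+\le2\qquad\forall z\in\R^d.
\label{eq:blich}
\end{equation}
Indeed, if $k$ terms are positive, then summing over those centers gives $4k(k-1)\le\sum_{l,m}\norm{\mu_l-\mu_m}^2\le2k\sum_m\norm{\mu_m-z}^2$. The next lemma turns \eqref{eq:blich} into a bound that decays exponentially in $d$.

\begin{lemma}\label{lem:pack}
Let $1\le A<\sqrt2$ and $1\le T\le1+A$. For every $z$,
\[
\sum_{m:\,\norm{\mu_m-z}\ge T}\E(A-\norm{\mu_m+\omega-z})_+\le\frac{2\,Q(A,T)^{(d+1)/2}}{A+T-1},
\]
where
\[
Q(A,T)=\frac{4T^2-(T^2+1-A^2)^2}{4T^2-(T^2-1)^2}.
\]
\end{lemma}

\begin{proof}
The density of $W$ is proportional to $(1-w^2)^{(d-3)/2}$. For $0\le h<1$, the substitution $1-w^2=(1-h^2)v$ gives
\[
J(h):=\E(W-h)_+=c_d(1-h^2)^{(d+1)/2}\int_0^1\frac{(1-v)v^{(d-3)/2}}{w(w+h)}\,dv,
\]
where $c_d$ depends only on $d$. For fixed $v$, the variable $w$ increases with $h$. Thus $J(h)/(1-h^2)^{(d+1)/2}$ is nonincreasing.

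Consider a center at distance $t\in[T,1+A]$ from $z$; more distant centers contribute nothing. Put $s=\norm{\omega-te}$, $h=(t^2-1)/(2t)$ and $h'=(t^2+1-A^2)/(2t)$. Then $0\le h<h'\le1$ and $(1-h'^2)/(1-h^2)=Q(A,t)$, so
\[
\E(A^2-s^2)_+=2tJ(h')\le Q(A,t)^{(d+1)/2}\,2tJ(h)=Q(A,t)^{(d+1)/2}\,\E(2-s^2)_+ .
\]
With $\xi=t^2$, we have $1-Q=(2-A^2)(2\xi-A^2)/(6\xi-\xi^2-1)$. Its derivative has the sign of $\xi^2-A^2\xi+3A^2-1$, which is positive. Hence $Q(A,t)\le Q(A,T)$. Also $s\ge T-1$, so $(A-s)_+\le(A^2-s^2)_+/(A+T-1)$. Now sum over the centers and apply \eqref{eq:blich} at the point $z-\omega$.
\end{proof}

We can now construct the certificate. Let
\[
g_m(\omega)=\min_{l\ne m}\norm{\mu_m+\omega-\mu_l}-1
\]
be the extra distance from $\mu_m+\omega$ to its second nearest center. The weights $\pi_m$ below will be the relative cluster sizes.

\begin{theorem}\label{thm:sphere}
Let $\pi_1,\ldots,\pi_K\in[1,\kappa]$, $d\ge20\kappa$ and $\lambda=0.099$. There are numbers $\gamma_m$ with $\lambda\le\pi_m\gamma_m\le0.1$ such that the functions
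\[
w_m(\omega)=\min\{\gamma_m,g_m(\omega)/2\},\qquad
G(z)=\sum_l\pi_l\,\E(1+w_l(\omega)-\norm{\mu_l+\omega-z})_+
\]
satisfy $G(\mu_m)=\lambda$ for every $m$, and
\begin{equation}
G(z)\le\lambda-\norm{z-\mu_m}^2/200\qquad\mbox{whenever }\norm{z-\mu_m}\le1.
\label{eq:gap}
\end{equation}
\end{theorem}

\begin{proof}
\underline{Choice of $\gamma_m$.} If $0\le Q\le0.9$, then $Q^{10}\le\exp(-1)$, and therefore
\begin{equation}
\kappa Q^{(d+1)/2}\le\kappa\exp(1-\kappa)Q^{10.5}\le Q^{10.5}.
\label{eq:absorb}
\end{equation}
For $0\le u\le0.1$ we have $Q(1+2u,2)=16u(1-u^2)(2+u)/7\le4.8u$. Lemma~\ref{lem:pack} at $z=\mu_m$ yields
\begin{equation}
\kappa\sum_{l\ne m}\E\Big(u-\frac{\norm{\mu_l+\omega-\mu_m}-1}{2}\Big)_+\le\frac12(4.8u)^{10.5}\le0.03u^2.
\label{eq:contact}
\end{equation}
Since $\omega$ and $-\omega$ have the same distribution, this implies
\begin{equation}
\pi_m\E(u-g_m/2)_+\le0.03u^2.
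\label{eq:trunc}
\end{equation}
The continuous function $\gamma\mapsto\pi_m\E\min\{\gamma,g_m/2\}$ is thus at least $0.0997$ at $\gamma=0.1/\pi_m$. It is at most $\lambda$ at $\gamma=\lambda/\pi_m$. Choose $\gamma_m$ between these values so that $\pi_m\E w_m=\lambda$.

In Lemma~\ref{lem:one} we then have $\beta=b\pi_m$ with $5\le b\le5.1$, so $\beta(1-2\beta/d)\ge b(1-b/10)\ge2.4$. Hence
\begin{equation}
H_{\gamma_m}(t)\le\gamma_m\exp(-2.4t^2)\qquad\forall t\ge0.
\label{eq:H}
\end{equation}

\underline{The sphere containing $z$.} Let $t=\norm{z-\mu_m}\le1$, $u=\min\{t,0.1\}$ and $s=\norm{\mu_m+\omega-z}$. Because $\max\{1-s,-\gamma_m\}\ge-u$,
\[
(1+w_m-s)_+-w_m=\max\{1-s,-w_m\}\le\max\{1-s,-\gamma_m\}+(u-g_m/2)_+ .
\]
The first term on the right has mean $H_{\gamma_m}(t)-\gamma_m$. Let $F$ be the sum of the terms $l\ne m$ in $G(z)$. By \eqref{eq:trunc} and \eqref{eq:H},
\begin{equation}
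G(z)\le\lambda-D(t)+0.03u^2+F,\qquad D(t)=0.099(1-\exp(-2.4t^2)).
\label{eq:master}
\end{equation}

\underline{The other spheres.} First suppose $t\le0.1$. For $l\ne m$ and $a=\mu_l+\omega$, we have $w_l(\omega)\le(\norm{a-\mu_m}-1)/2$. Consequently
\[
1+w_l(\omega)-\norm{a-z}\le t-(\norm{a-\mu_m}-1)/2,
\]
and \eqref{eq:contact} gives $F\le0.03t^2$. Since $D(t)\ge0.23t^2$ in this range, \eqref{eq:gap} follows. At $t=0$ we also obtain $G(\mu_m)=\pi_m\E w_m=\lambda$.

For larger $t$, use $w_l\le0.1$, Lemma~\ref{lem:pack} and \eqref{eq:absorb}. For each $T$ in the table below, the centers at distance at least $T$ from $z$ contribute at most $2Q(1.1,T)^{10.5}/(T+0.1)$ to $F$. All centers other than $\mu_m$ are at distance at least $2-t$, which gives the first three rows.
\[
\begin{array}{c|c|c|c|c}
\mbox{range of }t&T&Q(1.1,T)\le&F\le&D(t)\ge\\ \hline
{[0.10,\,0.25]}&1.75&0.515&0.0011&0.0023\\
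{[0.25,\,0.45]}&1.55&0.629&0.0094&0.0137\\
{[0.45,\,0.62]}&1.38&0.699&0.0315&0.0380\\
{[0.62,\,1]}&1.38&0.699&0.0535&0.0596
\end{array}
\]
In the last row there may also be centers at distances $t_l\in[1,1.38]$. By \eqref{eq:H}, each contributes at most $0.1\exp(-2.4t_l^2)\le0.011(2-t_l^2)$. (By convexity in $t_l^2$, it is enough to check this at the two endpoints.) Their total is at most $0.022$ by \eqref{eq:blich}, which accounts for the entry $0.0535$.

In every row, $D(t)-0.0003-F\ge t^2/200$. Together with \eqref{eq:master}, this proves \eqref{eq:gap}.
\end{proof}

\section{Recovery of disjoint balls}
\label{sec:balls}

Our main theorem requires only the directions of the points to be random. An adversary who sees all the directions may choose the radii.

\begin{theorem}\label{thm:balls}
Suppose that $\Delta>2$, that $n\le|C_m|\le\kappa n$ for every $m$, and that $d\ge20\kappa$. Set
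\[
\sigma=\min\Big\{\frac{\Delta-2}{2},\frac1{11\kappa}\Big\},\qquad\tau=\frac{\sigma^2}{4000}.
\]
Let $\omega_1,\ldots,\omega_N$ be independent and uniform on the unit sphere. With probability at least
\begin{equation}
1-2K(12K\kappa/\tau)^d\exp(-n\tau^2),
\label{eq:prob}
\end{equation}
the following holds for all radii $\rho_i\in[0,1]$ such that $\min_{i\in C_m}\rho_i\le\tau/\kappa$ for every $m$: given the points $a_i=\mu_m+\rho_i\omega_i$, $i\in C_m$, the relaxation \eqref{eq:lp} recovers $C_1,\ldots,C_K$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sphere} with $\pi_m=|C_m|/n$, and put
\[
\hat G(z)=\frac1n\sum_m\sum_{i\in C_m}(1+w_m(\omega_i)-\norm{\mu_m+\omega_i-z})_+ .
\]
For fixed $z$ in one of the balls, $n\hat G(z)$ is a sum of independent variables in $[0,1.1]$, with mean $nG(z)\le0.1n$. Bernstein's inequality gives $|\hat G(z)-G(z)|\le\tau/2$ except with probability $2\exp(-n\tau^2)$. Both functions are $K\kappa$-Lipschitz, and the union of the balls has a $\tau/(4K\kappa)$-net of size at most $K(12K\kappa/\tau)^d$. Hence, with probability at least \eqref{eq:prob}, $|\hat G-G|\le\tau$ on all the balls. Assume this event.

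For $i\in C_m$, let
\[
\alpha_i=\rho_i+w_m(\omega_i)-\theta_m,
\]
where the shifts $\theta_m\in[0,3\tau]$ are chosen below. By \eqref{eq:radial}, $G_\alpha\le n\hat G$. Call $z$ \emph{central} for $m$ if $\norm{z-\mu_m}\le\sigma/2$. By \eqref{eq:gap}, every sample point that is not central satisfies
\begin{equation}
G_\alpha(z)/n\le\lambda-\sigma^2/800+\tau=\lambda-4\tau.
\label{eq:noncentral}
\end{equation}

Now let $z$ be central for $m$. We have $w_l\ge\sigma$ and $g_l-w_l\ge\sigma$ for every $l$. Thus
\begin{align*}
\alpha_i-\norm{a_i-z}&\ge\sigma-3\tau-\sigma/2>0&&\mbox{for }i\in C_m,\\
\alpha_i-\norm{a_i-z}&\le w_l(\omega_i)-g_l(\omega_i)+\sigma/2<0&&\mbox{for }i\in C_l,\ l\ne m,
\end{align*}
where the second line uses \eqref{eq:radial}. It follows that $G_\alpha(z)/n=f_m(z)-\pi_m\theta_m$, where
\[
f_m(z)=\frac1n\sum_{i\in C_m}(\rho_i+w_m(\omega_i)-\norm{a_i-z}).
\]
Let $p_m$ maximize $f_m$ among the sample points central for $m$. The function $f_m$ is $\kappa$-Lipschitz, $f_m(\mu_m)=\hat G(\mu_m)\ge\lambda-\tau$, and some sample point is within $\tau/\kappa$ of $\mu_m$. Therefore
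\[
\lambda-2\tau\le f_m(p_m)\le\hat G(p_m)\le\lambda+\tau.
\]
We can thus choose $\theta_m\in[0,3\tau]$ so that $G_\alpha(p_m)/n=\lambda-2\tau$ for every $m$. By \eqref{eq:noncentral}, each $p_m$ maximizes $G_\alpha$ over the sample, and all maximizers are central. The two sign inequalities above verify the remaining hypotheses of Theorem~\ref{thm:cert}(b) and (c).
\end{proof}

In the stochastic ball model the origin lies in the support, so the condition on the radii fails with probability exponentially small in $n$. Thus, for $d\ge20$, any $K$ and any
\[
\Delta>2,
\]
the probability of recovery tends to $1$ exponentially fast. Unlike \eqref{eq:dm}, this condition has no excess over $2$ and does not involve $K$. The number of clusters affects the required cluster size only logarithmically.

\section{Counterexamples}
\label{sec:counter}

The hypothesis $d\ge20\kappa$ restricts both the dimension and the imbalance. Neither restriction can be removed. Part (a) below spreads fractional centers uniformly over space, an idea used by Ahn et al.\ \cite{ACCF} for uniform points in a square.

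\begin{theorem}\label{thm:counter}
In each of the following cases, there are centers with $\Delta>2$ and a rotation-invariant positive density on the unit ball for which the probability of recovery tends to $0$ as $n\to\infty$:

(a) $d\in\{3,4\}$, with $n$ points in each cluster and a suitable $K$;

(b) $d\ge2$ and $K=3$, with cluster sizes $8dn$, $n$ and $n$.
\end{theorem}

\begin{proof}
We begin with uniform distributions on the unit spheres, for which the planted partition costs $1$ per point.

(a) The lattice $\sqrt2D_d$ has minimum distance $2$. Its Voronoi cell has volume $V=2^{1+d/2}$, and the mean of $\norm z^2$ over the cell is $d/6+1/(d+1)$ \cite[Ch.~21]{CS}. Its packing density $\varrho$ is $\pi/\sqrt{18}$ for $d=3$ and $\pi^2/16$ for $d=4$. A ball of radius $R=\varrho^{-1/d}$ has volume $V$.

Open centers according to the measure $dz/V$, which gives mass $1$ to each cell. Assign each point to the mass within distance $R$ of it, at cost $dR/(d+1)$. Next, project the mass of each cell onto the unit ball in that cell. This moves $z$ by at most $\frac12(\norm{z-\mu}^2-1)_+$, where $\mu$ is the nearest lattice point.

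Since $R^2<4/3$, inequality \eqref{eq:blich} shows that at most two lattice points lie within $R$ of $z-\omega$. Averaging over $\omega$, the points assigned to $z$ have total weight at most that of two spheres. After the projection, the cost per point is therefore at most $dR/(d+1)$ plus the mean of $(\norm z^2-1)_+$ over the cell, namely
\[
\frac{dR}{d+1}+\frac d6+\frac1{d+1}-1+\frac{2\varrho}{d+2}.
\]
This is less than $0.88$ for $d=3$ and less than $0.976$ for $d=4$.

Keep only the $K$ cells whose lattice points lie in a large cube. The assignment remains available for all but $o(K)$ spheres. Assign each remaining sphere to the mass in its own ball, at cost at most $2$ per point. For large $K$, the average cost is below $0.98$.

(b) Put the two small clusters at distance $2.01$ and the large one far away. Serving both small clusters from one of their centers adds at most $(\sqrt{1+2.01^2}-1)n<1.25n$ to the cost. Open the freed center at distance $t=2\E W_+\le1$ from the center of the large cluster. With $s=\norm{\omega-te}$, the saving per point of that cluster is
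\[
\E(1-s)_+\ge\tfrac12\E(1-s^2)_+=t\,\E(W-t/2)_+\ge t(\E W_+-t/4)=(\E W_+)^2\ge\frac1{2\pi d}.
\]
The total saving is at least $4n/\pi>1.27n$.

In both cases we have a feasible solution that is cheaper than the planted partition by a fixed amount per point. Now take a positive radial density whose mean radius is sufficiently close to $1$. In case (a), also dilate the lattice slightly, translating the opened mass with its ball. Assign each sample point as its radial projection was assigned, and move the opened mass to the nearest sample points in its ball. As $n\to\infty$, these changes alter the cost per point by an arbitrarily small amount. By the uniform law of large numbers, the optimal cost per point of the planted partition converges to the mean radius. Hence that partition is not optimal, with probability tending to $1$.
\end{proof}

\section{Mixture of Gaussians}
\label{sec:gauss}

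We now draw $a_1,\ldots,a_N$ independently from $P=\frac1K\sum_m\mathcal N(\mu_m,I)$. The mixture is fixed and $N\to\infty$, so sample points accumulate along every boundary between clusters.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C_0$ such that, if $d\ge20$ and $\Delta^2\ge C_0\log(Kd)$, then
\[
1-\exp(-\Delta^2/C_0)\le\liminf_{N\to\infty}\Pr[\eqref{eq:lp}\mbox{ is tight}]\le\limsup_{N\to\infty}\Pr[\eqref{eq:lp}\mbox{ is tight}]<1.
\]
\end{theorem}

We first construct a certificate for $P$. Given centers $c=(c_1,\ldots,c_K)$, let $V_m$ be their Voronoi cells. Let $\rho(a)$ and $\rho(a)+g(a)$ be the two smallest distances from $a$ to the centers. Given numbers $\gamma_m$, put $w=\min\{\gamma_m\rho,g/2\}$ on $V_m$. In this section we write
\begin{gather*}
\Phi(c)=\int\rho\,dP,\qquad G(z)=\int(\rho(a)+w(a)-\norm{a-z})_+\,dP(a),\\
\psi_m(z)=\int_{V_m}(\norm{a-z}-\norm{a-c_m})\,dP(a).
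\end{gather*}

\begin{lemma}\label{lem:pop}
Under the hypotheses of Theorem~\ref{thm:gauss}, there are $M\ge Kd$, $\lambda>0$ and $0<\delta\le\min\{M^{-10},\exp(-2\Delta^2/C_0)\}$, centers with $\norm{c_m-\mu_m}\le\delta$, and numbers $\gamma_m\in[1.9/d,2.1/d]$, such that:

(i) $P(w\le u)\le\delta^4u$ for $0\le u\le\sqrt\delta$;

(ii) $\psi_m$ is convex and $C^2$, and $r^2/M\le\psi_m(z)\le r^2$ when $r=\norm{z-c_m}\le1/2$;

(iii) $\int_{V_m}w\,dP=\lambda$ for every $m$, and $\sup\{G(z):\rho(z)\ge\delta\}<\lambda$.
\end{lemma}

\begin{proof}
Here $M$ stands for $(Kd)^C$ and $\epsilon$ for $\exp(-\Delta^2/C)$, where the absolute constant $C$ may increase from line to line. Taking $C_0$ large lets us absorb factors of $M$ and $\Delta$ into $\epsilon$. Let $Y$ be a standard Gaussian vector.

\underline{Boundary mass.} Consider any $c$ with all $\norm{c_m-\mu_m}\le1$. Call a sample $a=\mu_m+Y$ \emph{typical} if $e^TY\le\Delta/20$ for each signed coordinate vector $e$ and for each unit vector $e$ pointing from $c_m$ to another center. A typical sample has $\norm{a-c_m}\le\Delta\sqrt d/10$ and $\norm{a-c_l}^2-\norm{a-c_m}^2\ge\Delta^2/2$ for $l\ne m$. Hence
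\begin{equation}
a\in V_m,\qquad g(a)\ge\Delta/\sqrt d\ge10\rho(a)/d.
\label{eq:typical}
\end{equation}
Comparing densities shows that the law of $Y$, restricted to atypical samples, is at most
\begin{equation}
\exp(-\Delta^2/800)\sum_e\mathcal N(\Delta e/20,I),
\label{eq:tilt}
\end{equation}
where the sum is over the same $2d+K-1$ vectors. Thus atypical samples contribute at most $\epsilon$ to $\E(1+\norm Y)$.

Suppose $g(a)\le u\le1/d$. Then $a$ is atypical. Writing $Y=\Delta e/20+Y'$, the distance from $a$ to the bisector of its two nearest centers is at most $u(2\rho(a)+u)/(2\Delta-4)\le u(1+\norm{Y'})$. For standard Gaussian $Y'$ and a fixed hyperplane, this has probability $O(u\sqrt d)$. To see this, condition on the component $Y''$ parallel to the hyperplane, and split according to the integer part $j$ of the absolute normal coordinate. The conditional probability is at most $\sum_{j\ge0}2u(1+\norm{Y''})(j+2)\exp(-j^2/2)$. Summing over the bisectors and using \eqref{eq:tilt}, we obtain
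\begin{equation}
P(g\le u)\le\epsilon u\qquad(0\le u\le1/d).
\label{eq:layer}
\end{equation}

\underline{The centers.} The second derivative of $z\mapsto\norm{a-z}$ in a unit direction $v$ is $\norm{(a-z)_\perp}^2/\norm{a-z}^3$, where $\perp$ denotes projection orthogonal to $v$. Its singularity is integrable, so $\psi_m$ is $C^2$. Since $\E\norm{Y-z}^{-1}\le\E\norm Y^{-1}\le1$, the Hessian of $\psi_m$ is at most $I$.

If $\norm{z-\mu_m}\le1$, then with probability at least $1/2$ the sample $a=\mu_m+Y$ is typical and has $\norm{(a-z)_\perp}\ge1$ and $\norm{a-z}\le3\sqrt d$. So both $\psi_m$ and $f_m(z)=\E\norm{\mu_m+Y-z}$ have Hessian at least $I/M$ on this ball.

By \eqref{eq:typical}, $|\Phi(c)-\frac1K\sum_mf_m(c_m)|\le\epsilon$ on the product of these balls. Fix a minimizer $c$ of $\Phi$ on that product. Since $\mu_m$ minimizes $f_m$, we get $\norm{c_m-\mu_m}\le\epsilon$. Moving $c_m$ to $z$ increases $\Phi$ by at most $\psi_m(z)$, so $c_m$ is a local minimizer of $\psi_m$. This proves (ii).

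\underline{The certificate.} Put $\lambda=2\E\norm Y/(Kd)$. By \eqref{eq:typical}, the function $\gamma\mapsto\int_{V_m}\min\{\gamma\rho,g/2\}\,dP$ is strictly increasing on $[0,5/d]$ and lies within $\epsilon$ of $\gamma\E\norm Y/K$. It therefore equals $\lambda$ at some $\gamma_m$ with $|\gamma_m-2/d|\le\epsilon$. For this choice,
\[
G(z)\le\frac1K\sum_m\bar H(\norm{z-\mu_m})+\epsilon,\qquad
\bar H(t)=\E\big((1+2/d)\norm Y-\norm{Y-te}\big)_+ .
\]
Conditioning on $\norm Y$ and applying Lemma~\ref{lem:one} with $\gamma=2/d$ gives
\[
\bar H(t)\le\frac2d\,\E\Big[\norm Y\exp\Big(-\frac{dt^2}{8\norm Y^2}\Big)\Big]\le K\lambda-\frac{\min\{t,1\}^2}{M}.
\]
If $t\ge\Delta/2$, the integrand defining $\bar H(t)$ vanishes when $e^TY\le\Delta/20$ and $\norm Y_\infty\le\Delta/20$, so $\bar H(t)\le\epsilon$. At most one mean is closer than $\Delta/2$ to $z$. Hence
\[
G(z)\le\lambda-\min\{\rho(z),1\}^2/M+\epsilon.
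\]

Now fix $M$ and $\epsilon$ so that all the preceding estimates hold, and set $\delta=(3\epsilon)^{1/4}$. For large $C_0$, this $\delta$ satisfies the stated bound, and (iii) follows. Finally, for $u\le\sqrt\delta$, \eqref{eq:layer} gives
\[
P(w\le u)\le P(g\le2u)+P(\rho\le du)\le2\epsilon u+K(du)^d\le\delta^4u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $P_N$ be the empirical distribution, and let $\Phi_N$ be the empirical version of $\Phi$. All costs below are divided by $N$. We use the following standard fact \cite[Sections~2.5--2.6]{VW}: over a uniformly bounded VC-subgraph class, integrals against $P_N$ and $P$ differ uniformly by $O_P(N^{-1/2})$. It applies to the indicators of $\{w\le u\}$. It also applies to the coordinates of $1_V(a)(z-a)/\norm{z-a}$, where $z$ is arbitrary and $V$ ranges over Voronoi cells of $K$ points, since this family is semialgebraic. Thus $\Phi_N-\Phi$, and the corresponding error for $\psi_m$, have Lipschitz constants $O_P(N^{-1/2})$.

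\underline{An empirical certificate.} Let $p_1,\ldots,p_K$ be random points such that $\eta=\max_m\norm{p_m-c_m}\to0$ in probability. Define $\hat V_m,\hat\rho,\hat g,\hat w,\hat G$ from $p$ and $P_N$ in place of $c$ and $P$, choosing $\hat\gamma_m$ so that $\int_{\hat V_m}\hat w\,dP_N=\lambda$. By the law of large numbers and the strict monotonicity in the preceding proof, this choice is possible with probability tending to $1$, and $\hat\gamma_m\to\gamma_m$.

Also $\hat G\to G$ uniformly in probability. Indeed, $\hat\rho+\hat w-\rho-w\to0$ in $L^1(P_N)$, while the integrands defining $G$ are $1$-Lipschitz in $z$, have an integrable envelope, and vanish as $z\to\infty$. By (iii), $\lambda-\hat G$ is therefore bounded below by a positive constant on $\{\rho\ge\delta\}$, with probability tending to $1$.

Next suppose $\norm{z-c_m}\le\delta$, and let $t=\norm{z-p_m}$. On $\hat V_m$, the integrand of $\hat G(z)$ is at most $\hat w+\norm{a-p_m}-\norm{a-z}+(t-\hat w)_+$. Elsewhere it is at most $(t-\hat w)_+$, because $\hat g\ge2\hat w$. Hence
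\[
\lambda-\hat G(z)\ge\int_{\hat V_m}(\norm{a-z}-\norm{a-p_m})\,dP_N-tP_N(\hat w\le t).
\]
A point whose cell differs for $c$ and $p$ has $w\le\eta$. A point with $\hat w\le t$ has $w\le2(t+\eta)$. Using (i), we conclude that, uniformly in $z$,
\begin{equation}
\lambda-\hat G(z)\ge\psi_m(z)-\psi_m(p_m)-3\delta^4t(t+\eta)-t\,O_P(N^{-1/2}).
\label{eq:local}
\end{equation}

\underline{Lower bound on the probability.} Let $p_m$ minimize $\psi_m$ over the sample. By (ii), $P(\psi_m\le s)$ is asymptotic to a positive multiple of $s^{d/2}$ as $s\to0$. The ratio of the two smallest sample values of $\psi_m$ therefore converges in law to $U^{2/d}$, with $U$ uniform on $[0,1]$. It exceeds $1-\delta$ with limiting probability at most $d\delta$.

Let $r_m$ be the distance from $c_m$ to the sample. The variable $N P(B(c_m,r_m))$ converges in law to a standard exponential variable, which lies outside $[\delta,1/\delta]$ with probability at most $2\delta$. The densities of $P$ at the $c_m$ are within a factor $2$ of each other. Thus, outside an event of limiting probability at most $K(d+2)\delta\le\sqrt\delta$, all $K$ ratios are at most $1-\delta$ and $\max_m r_m\le\delta^{-1/2}\min_m r_m$.

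On this event, take a sample point $z\ne p_m$ with $r=\norm{z-c_m}\le\delta$. By (ii), $\norm{p_l-c_l}\le\sqrt M r_l$ for every $l$, so both $t$ and $\eta$ are at most $r/\delta$. Then \eqref{eq:local} gives
\[
\lambda-\hat G(z)\ge(\delta/M-6\delta^2)r^2-r\,O_P(N^{-1/2}).
\]
With probability tending to $1$, this is positive for all such $z$, because $r\ge r_m$ and $r_m$ has order $N^{-1/d}$. Since $\hat G(p_m)=\lambda$, Theorem~\ref{thm:cert}(b) applies with $\alpha_i=\hat\rho(a_i)+\hat w(a_i)$. This proves the first inequality.

\underline{Upper bound on the probability.} Put $h=N^{-1/d}$. We exhibit an event of probability bounded away from $0$ on which the four best integral solutions nearly tie and a fractional solution beats them all.

First, there is a quadratic form $q$ such that, uniformly for bounded $v$,
\begin{equation}
\Phi_N(c+hv)=\Phi_N(c)+h^2q(v)+o_P(h^2).
\label{eq:expand}
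\end{equation}
The computation parallels Pollard's for $K$-means \cite{Po}. The empirical error is $O_P(hN^{-1/2})=o_P(h^2)$. With the cells held fixed, $\Phi$ changes by $\sum_m\psi_m(c_m+hv_m)$, which has a quadratic expansion by (ii). It remains to subtract the saving from reassignment.

Let $e_m(a)=(a-c_m)/\norm{a-c_m}$. Near a facet $V_l\cap V_m$, the function $\zeta(a)=\norm{a-c_l}-\norm{a-c_m}$ has nonzero gradient $e_l-e_m$. Moving the centers changes it to $\zeta-h\ell+O(h^2)$, where $\ell=e_l^Tv_l-e_m^Tv_m$. To leading order, points with $\zeta$ between $0$ and $h\ell$ save $|\zeta-h\ell|$. By the coarea formula, the facet contributes
\[
h^2\int_{V_l\cap V_m}\frac{\ell^2}{2\norm{e_l-e_m}}\,f\,dS+o(h^2),
\]
where $f$ is the density of $P$. The integral is quadratic in $v$. Each saving is $O(h)$ and occurs within distance $O(h(1+\norm a))$ of a bisector. Hence distant regions and small neighborhoods of the facet boundaries contribute arbitrarily small multiples of $h^2$. This proves \eqref{eq:expand}.

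Number the cells so that $V_1$ and $V_2$ share a facet. Since $d\ge2$, we can choose unit vectors $v_1,v_2$ for which the cross term of $q$ vanishes. Then $q(\pm v_1,\pm v_2,0,\ldots,0)$ has the same value for all four choices of signs. Fix a large $L$ and a small $\theta>0$. Let $\mathcal E_N$ be the event that exactly $K+2$ sample points have $\rho\le Lh$, one within $\theta h$ of each of
\[
c_1\pm hv_1,\qquad c_2\pm hv_2,\qquad c_3,\ldots,c_K.
\]
Since $Nh^d=1$ and $f$ is continuous and positive, the Poisson limit gives $\lim\Pr(\mathcal E_N)>0$.

Apply Theorem~\ref{thm:cert}(a) to the empirical certificate with $p=c$. An integral solution with center set $S$ costs at least $\Phi_N(c)+\sum_{z\in S}(\lambda-\hat G(z))$. By \eqref{eq:local}, each summand is at least $-o_P(h^2)$, and a summand with $\rho(z)>Lh$ is at least $L^2h^2/(2M)-o_P(h^2)$. For large $L$, comparison with \eqref{eq:expand} shows that, on $\mathcal E_N$, a best integral solution uses only the $K+2$ listed points, with probability tending to $1$. Opening none of them near some $c_m$ would add a positive constant to the cost. So a best integral solution is one of the four that open one point near each $c_m$. Their costs differ by $O(\theta h^2)+o_P(h^2)$.

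Consider the average of these four solutions, which opens each of the four points near $c_1$ and $c_2$ to the extent $1/2$. Neither $c_1$ nor $c_2$ lies on their bisector. Hence some point in the relative interior of the common facet has a small neighborhood $\mathcal O$ on which
\[
s_m(a):=|e_m(a)^Tv_m|\ge s>0,\qquad m=1,2.
\]
Take $a\in\mathcal O$ with $g(a)\le sh/20$. For small $\theta$ and $h$, its distances to the four points are $\rho(a)\pm hs_1$ and $\rho(a)\pm hs_2$, with errors at most $sh/10$. Up to that error, the averaged solution charges it $\rho(a)-h\max\{s_1,s_2\}/2$. Assigning it equally to the nearer point of each pair is also feasible, and costs $\rho(a)-h(s_1+s_2)/2$ up to the same error. This saves at least $sh/4$.

With probability tending to $1$, the fraction of such sample points is at least a constant times $h$. The total saving is then at least $bh^2$, where $b>0$ does not depend on $\theta$. For small $\theta$, the resulting fractional solution is cheaper than all four integral solutions. Thus \eqref{eq:lp} is not tight on $\mathcal E_N$, apart from an event of probability $o(1)$.
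\end{proof}

\section{Discussion}

Both certificates let a point's dual variable exceed its distance to the nearest center by at most half the gap to the second nearest. For disjoint balls, few points have a small gap, and Blichfeldt's inequality bounds their effect independently of $K$. For Gaussians, the fraction of points with gap at most $u$ is proportional to $u$. Their effect is then of the same order as the difference between the two best candidate centers, which is why the failure probability is small but does not vanish.

For clusters of equal size, it remains open whether disjointness suffices in dimensions $5$ through $19$. We have not optimized the constant $20$. Our tightness proofs also need a sample point close to each center, which for the uniform ball or the Gaussian takes exponentially many samples in $d$. The behavior of \eqref{eq:lp} on smaller samples from these distributions is a separate question.

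\end{document}
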